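\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_F}
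\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{A Short Proof of the Convergence of Variance-Reduced Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is run in practice with a few Newton--Schulz steps and with decoupled
weight decay. Chang, Liu, Zhou, and Yuan proved that its two-batch
variance-reduced form, Muon-MVR2, has an anytime stationarity rate of
$\widetilde{\mathcal O}(T^{-1/3})$ with both features present. We give a
shorter, self-contained proof of this theorem, for the same algorithm,
assumptions, and schedules, and with smaller constants. It rests on two
observations. First, the Newton--Schulz quintic lies between two polynomials
that factor explicitly, so it can be bounded without finding its critical
points. Second, the momentum error satisfies a bound at every iteration whose
induction step takes one line. Stationarity then follows by summing a single
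descent inequality. The method also recovers the other three theorems of that
paper: the $\widetilde{\mathcal O}(T^{-1/4})$ rate of the one-batch variant
Muon-MVR1, and the two last-iterate rates under the Polyak--\L{}ojasiewicz
condition.
\end{abstract}

\noindent\textbf{Keywords:} Muon, variance reduction, Newton--Schulz
iteration, anytime convergence, stochastic nonconvex optimization

\section{Introduction}

Muon \citep{jordan2024} updates a weight matrix along an approximate
orthogonalization of its momentum, and it has been used to train large
language models \citep{liu2025}. A guarantee for the method as implemented
must handle a tuned Newton--Schulz (NS) polynomial whose iterates do not
converge to one. It must also allow for weight decay and, preferably, for a
training horizon that is not known in advance.

\citet{chang2025} give such a guarantee. Their main theorem states that
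Muon-MVR2 drives the average expected gradient norm to zero at the rate
$\widetilde{\mathcal O}(T^{-1/3})$, which is optimal up to logarithms
\citep{arjevani2023}. The proof has two technical parts. One encloses the
critical points of the NS polynomial, in one case to six decimal places. The
other telescopes a weighted sum of squared momentum errors, couples it to the
objective by Young's inequality, bounds the average momentum, and converts
that bound to one on the gradient. We show that both parts can be replaced by
a few lines of algebra, with no loss in the conclusion.

\begin{table}[!htbp]
\centering\small
\caption{Proofs of a horizon-free $\widetilde{\mathcal O}(T^{-1/3})$ rate for
variance-reduced Muon. The theorem of \citet{qian2025} allows more general
norms and smoothness, but uses exact orthogonalization.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{lcYY}
\toprule
 & Weight decay & NS polynomial & Momentum error \\
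\midrule
\citet{chang2025} & yes & enclosure of critical points &
weighted telescoping, then Young's and Jensen's inequalities \\
\citet{qian2025} & no & not covered &
two lemmas on sums of products of momentum weights \\
This paper & yes & two factorizations & one induction \\
\bottomrule
\end{tabularx}
\end{table}

Our contributions are threefold:
\begin{itemize}[leftmargin=1.2em,itemsep=2pt,topsep=2pt]
\item We prove the alignment and norm bounds for the original NS
coefficients, uniformly in the number of steps, from two quadratic
inequalities and the fact that $x(2-x)\le1$.
\item We bound the root-mean-square error of the MVR2 momentum at every
iteration. The main theorem of \citet{chang2025} follows, with the
coefficient of $\ln T$ reduced by a factor of at least four and the additive
square-root term removed (Theorem~\ref{thm:mvr2}).
\item We derive their MVR1 theorem and both of their Polyak--\L{}ojasiewicz
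(PL) theorems from the same descent inequality, with constants no larger than
theirs (Theorems~\ref{thm:mvr1} and~\ref{thm:pl}).
\end{itemize}
Table~\ref{tab:compare} sets the argument beside the closest earlier proofs.

$\bullet$~\textbf{Organization}. Section~\ref{sec:related} discusses earlier
work, Section~\ref{sec:alg} recalls the algorithms, Section~\ref{sec:conv}
states the results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:novelty} separates new steps from borrowed ones.
Appendices~\ref{app:ns}--\ref{app:mvr2} contain the entire proof of the main
theorem, and Appendices~\ref{app:mvr1}--\ref{app:pl} treat the companion
results.

$\bullet$~\textbf{Notations}. Bold capitals are matrices, and parameters lie
in $\mathbb R^{m\times n}$ with $m\ge n$. We write $\ip{\cdot}{\cdot}$ and
$\fro{\cdot}$ for the Frobenius inner product and norm. For a random matrix,
$\rms{\bZ}:=(\E\fro{\bZ}^2)^{1/2}$. This is a norm, and
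$\E\fro{\bZ}\le\rms{\bZ}$.

\section{Related Work}
\label{sec:related}

\subsection{Momentum and Variance Reduction}
The MVR2 estimator is the STORM estimator of \citet{cutkosky2019}. For
normalized updates, \citet{cutkosky2020} bound the progress of a step by the
gradient norm and the unsquared momentum error. Bounds on this error at each
iteration are familiar from stochastic Frank--Wolfe methods:
\citet{mokhtari2020} obtain one for moving averages, and
\citet[Lemma~2]{zhang2020} obtain one for a recursive estimator. The latter
is the closest precedent for our Lemma~\ref{lem:track}. It gives the same
order of decay, on a compact domain with bounded stochastic gradients, with a
constant that is a maximum of three terms.

\subsection{Analysis of Muon}
Variance-reduced Muon is also studied by \citet{huang2026}, with constant
step sizes, and by \citet{qian2025}, whose Theorem~3 uses decreasing ones.
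\citet{shulgin2025} model inexact orthogonalization as an oracle error, while
\citet{do2026} and \citet{wang2026} analyze the tuned quintic itself.
Constants like those of \citet{chang2025} appear in \citet{roy2026}, who
obtain $2/3$ and $5/4$ for five NS steps, and in \citet{peng2026}, who use
invariant intervals to reach the slightly better lower constant $17/25$.
\citet{li2026} combine NS alignment with a per-iteration error bound for
ordinary and Nesterov momentum to prove last-iterate stationarity. We know of
no earlier proof of the full statement considered here other than the
original one.

\section{Revisiting the Muon Algorithms}
\label{sec:alg}

The goal is to minimize a differentiable function
$f(\bX)=\E_\xi[f(\bX;\xi)]$ over $\mathbb R^{m\times n}$. The starting point
$\bX_1$ is deterministic, and $\xi_1,\xi_2,\dots$ are independent copies of
$\xi$.

\subsection{Muon-MVR1 and Muon-MVR2}
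Let $\bG_t:=\nabla f(\bX_t;\xi_t)$ and $\bM_1:=\bG_1$. For $t\ge2$, the
momentum follows one of two rules.

$\blacktriangleright$ \textbf{Option 1: Muon-MVR1}. The correction uses the
stored gradient:
\begin{equation}\label{eq:mvr1}
\bM_t=\beta_t\bM_{t-1}+(1-\beta_t)\bG_t+\gamma_t\beta_t(\bG_t-\bG_{t-1}).
\end{equation}

$\blacktriangleright$ \textbf{Option 2: Muon-MVR2}. The correction evaluates
the new sample at the old point:
\begin{equation}\label{eq:mvr2}
\bM_t=\beta_t\bM_{t-1}+(1-\beta_t)\bG_t
+\gamma_t\beta_t\bigl(\bG_t-\nabla f(\bX_{t-1};\xi_t)\bigr).
\end{equation}
In both cases $\bS_t:=\bM_t-\nabla f(\bX_t)$ denotes the momentum error.

\subsection{Practical Muon-MVR}
Let $h(u):=3.4445-4.7750u+2.0315u^2$. For $\bA\ne0$, define
$\NS_K(\bA):=\bY_K$ by
\[
\bY_0=\bA/\fro{\bA},\qquad \bY_{k+1}=h(\bY_k\bY_k^\top)\bY_k,
\]
and put $\NS_K(0):=0$. Given a step count $K\ge1$, a scale $a>0$, step sizes
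$\eta_t$, and decay coefficients $\lambda_t$, the update is
\begin{equation}\label{eq:update}
\bX_{t+1}=\bX_t-\eta_t\bD_t,\qquad \bD_t:=a\NS_K(\bM_t)+\lambda_t\bX_t.
\end{equation}

\section{Convergence Analysis}
\label{sec:conv}

We keep the assumptions and schedules of \citet{chang2025}.

\begin{assumption}\label{ass:lower}
There is a finite $f^*$ with $f(\bX)\ge f^*$ for all $\bX$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
For all $\bX,\bY$, $\fro{\nabla f(\bX)-\nabla f(\bY)}\le L\fro{\bX-\bY}$.
\end{assumption}

\begin{assumption}\label{ass:ms}
For all $\bX,\bY$,
$\E_\xi\fro{\nabla f(\bX;\xi)-\nabla f(\bY;\xi)}^2\le L^2\fro{\bX-\bY}^2$.
\end{assumption}

\begin{assumption}\label{ass:var}
For all $\bX$, $\E_\xi\nabla f(\bX;\xi)=\nabla f(\bX)$ and
$\E_\xi\fro{\nabla f(\bX;\xi)-\nabla f(\bX)}^2\le\sigma^2$.
\end{assumption}

Assumption~\ref{ass:smooth} follows from Assumptions~\ref{ass:ms}
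and~\ref{ass:var}, because $\fro{\E\bZ}\le\rms{\bZ}$. Put $q=1/3$ for MVR2
and $q=1/4$ for MVR1. Fix $0\le\rho<2a/3$, and take
\begin{equation}\label{eq:schedule}
\eta_t=t^{q-1},\qquad \alpha_t=t^{-2q},\qquad
0\le\lambda_t\le\frac{\rho}{Rt^{q}},\qquad
R:=\fro{\bX_1}+\frac{5a\sqrt n}{4q}.
\end{equation}
The bounds are expressed through $\Delta_t:=\E f(\bX_t)-f^*$ and
\[
\kappa_\rho:=\tfrac23a-\rho,\qquad d_\rho:=\tfrac54a\sqrt n+\rho,\qquad
\mathcal B(C):=(\kappa_\rho+d_\rho)C+\tfrac12Ld_\rho^2.
\]

\subsection{Ergodic Convergence of Muon}

\subsubsection{Option MVR2}
We start with the main theorem. Eq.~\eqref{eq:original} below is exactly the
bound of \citet[Section~4.1.2]{chang2025}.

\begin{theorem}\label{thm:mvr2}
Let Assumptions~\ref{ass:lower}, \ref{ass:ms}, and~\ref{ass:var} hold. Run
Eqs.~\eqref{eq:mvr2}--\eqref{eq:schedule} with $q=1/3$,
$\beta_t=1-\alpha_t$, and $\gamma_t=1$, and set $C_3:=\sigma+Ld_\rho$. For
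all $K\ge1$ and $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\fro{\nabla f(\bX_t)}
\le\frac{\Delta_1+\mathcal B(C_3)(1+\ln T)}{\kappa_\rho T^{1/3}}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\frac1T\sum_{t=1}^T\E\fro{\nabla f(\bX_t)}
\le\frac1{T^{1/3}}\left[\frac{\mathcal G_T}{\kappa_\rho}
+\sqrt{4\sigma^2+8\mathcal V_\rho(1+\ln T)}\right],
\end{equation}
where $\mathcal V_\rho:=4L^2d_\rho^2+\sigma^2$ and
$\mathcal G_T:=\Delta_1+\frac{2\sigma^2}L+2Ld_\rho^2
+\bigl(\frac{4\mathcal V_\rho}L+\frac{Ld_\rho^2}2\bigr)(1+\ln T)$.
\end{theorem}

The proof is in Appendix~\ref{app:mvr2}.

\begin{remark}
The mechanism is as follows. The direction $\bD_t$ has norm at most $d_\rho$
and is aligned with $\bM_t$. The norm bound alone gives
$\rms{\bS_t}\le C_3t^{-1/3}$. A step of size $t^{-2/3}$ therefore loses only
$\mathcal O(1/t)$ to the momentum error, and these losses add up to the
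logarithm in Eq.~\eqref{eq:main}.
\end{remark}

\subsubsection{Option MVR1}
For the one-batch estimator, only the bound on $\bS_t$ changes.

\begin{theorem}\label{thm:mvr1}
Let Assumptions~\ref{ass:lower}, \ref{ass:smooth}, and~\ref{ass:var} hold.
Run Eqs.~\eqref{eq:mvr1}, \eqref{eq:update}, and~\eqref{eq:schedule} with
$q=1/4$ and one of the following choices:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item $\gamma_t=0$ and $\beta_t=1-\alpha_t$, in which case
$C_1:=\sigma+\frac52Ld_\rho$;
\item $\gamma_t=\alpha_t$ and $\beta_t=1-\alpha_{t+1}$, in which case
$C_2:=2\sigma+\frac52Ld_\rho$.
\end{enumerate}
For choice $i\in\{1,2\}$ and all $K\ge1$ and $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E\fro{\nabla f(\bX_t)}
\le\frac{\Delta_1+\mathcal B(C_i)(1+\ln T)}{\kappa_\rho T^{1/4}}.
\]
\end{theorem}

Appendix~\ref{app:mvr1} proves this and checks that it implies the theorem in
\citet[Section~4.1.1]{chang2025}.

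\subsection{PL-Based Convergence of Muon}
The last-iterate theorems of \citet{chang2025} use two more hypotheses.

\begin{assumption}\label{ass:pl}
There are $\mu,G>0$ such that $\fro{\nabla f(\bX)}^2\ge2\mu(f(\bX)-f^*)$ for
all $\bX$, and $\fro{\nabla f(\bX_t)}\le G$ almost surely for all $t$.
\end{assumption}

\begin{theorem}\label{thm:pl}
In the setting of Theorem~\ref{thm:mvr1} ($i=1,2$) or
Theorem~\ref{thm:mvr2} ($i=3$), suppose that Assumption~\ref{ass:pl} holds
and that $\theta:=2\mu\kappa_\rho/G\le1$. For all $T\ge1$,
\[
\Delta_T\le\Delta_1e^{-\theta(T^q-1)/q}
+\frac{\mathcal B(C_i)}{\theta}\Bigl(2+\frac{4q}{\theta}\Bigr)T^{-q}.
\]
\end{theorem}

\begin{remark}
The two theorems in \citet[Section~4.2]{chang2025} carry a step-size
prefactor $\eta\le1$, which can be absorbed into $a$, $\rho$, and
$\lambda_t$. Appendix~\ref{app:pl} proves Theorem~\ref{thm:pl} and uses this
rescaling to recover both statements with their constants.
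\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The anytime $\widetilde{\mathcal O}(T^{-1/3})$ guarantee for practical
Muon-MVR2 follows from a polynomial comparison, a bound on the growth of the
iterates, one induction, and one telescoping sum. Since the momentum error is
bounded at every iteration, the same estimate serves for the averaged and the
last-iterate results. The rates are those of \citet{chang2025}; the gain is
in the proofs and the constants.

\appendix

\section{Clarification of Novelty}
\label{app:novelty}

\noindent$\blacktriangleright$ \textbf{Borrowed steps.}
The invariant interval $[0,5/4]$, the threshold $2/3$, and the passage from
scalars to matrices in Lemma~\ref{lem:ns} come from \citet{chang2025}. So do
the argument of Lemma~\ref{lem:wd}, the buffer form of MVR1, and the
linearization of the PL inequality. The descent step follows
\citet{cutkosky2020}, and \citet{li2026} use it in the same form for finite
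NS maps. Bounding the momentum error by induction is an idea found in
\citet{mokhtari2020} and \citet{zhang2020}. The recursion in
Appendix~\ref{app:pl} is of the type studied by \citet{chung1954}. All of
these steps are proved below, and none is imported as a lemma.

\noindent$\blacktriangleright$ \textbf{New steps.}
To our knowledge, the factorized bounds~\eqref{eq:sandwich} are new. We also
have not seen the form of the induction in Lemma~\ref{lem:track}. It keeps
both factors of $\beta_t$ in the variance recursion: one converts
$\alpha_{t-1}$ into $\alpha_t$, and the other makes room for the new noise.
This is why the constant $\sigma+Ld_\rho$ works from $t=1$ with no cases.

\noindent$\blacktriangleright$ \textbf{Scope.}
\citet{chang2025} also give a nuclear-norm refinement of the alignment and
stationarity bounds. None of their four theorems states or uses it. We do not
reprove it, and it is not counted in our comparison of the proofs.

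\section{Newton--Schulz Geometry}
\label{app:ns}

\begin{lemma}\label{lem:ns}
For every $\bA\in\mathbb R^{m\times n}$ and every $K\ge0$,
\[
\ip{\bA}{\NS_K(\bA)}\ge\tfrac23\fro{\bA},\qquad
\fro{\NS_K(\bA)}\le\tfrac54\sqrt n.
\]
\end{lemma}

\begin{proof}
Let $\phi(s):=sh(s^2)$, $0\le s\le\frac54$, and $u:=s^2$. Then
\[
1+\tfrac3{25}\bigl(\tfrac49-u\bigr)(9-4u)
\stackrel{(\circ)}{\le}h(u)
\stackrel{(\star)}{\le}1+\bigl(\tfrac{25}{16}-u\bigr)\bigl(\tfrac85-2u\bigr).
\]
Indeed, with $v:=1-u$, the gap in $(\circ)$ is
$\frac13(0.103+1.136v+4.6545v^2)$, which has negative discriminant. The gap
in $(\star)$ is $0.0555+u(0.05-0.0315u)$, which is positive since
$0\le u\le\frac{25}{16}$. Multiplying by $s$ and factoring the differences of
squares gives
\begin{equation}\label{eq:sandwich}
s+\bigl(\tfrac23-s\bigr)w_-\;\le\;\phi(s)\;\le\;s+\bigl(\tfrac54-s\bigr)w_+,
\end{equation}
where
\[
w_-:=\frac{3s^2+2s}{5}\cdot\frac{9-4s^2}{5}\ge0,\qquad
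w_+:=\bigl(s^2+\tfrac54s\bigr)\cdot\bigl(\tfrac85-2s^2\bigr).
\]
Each weight is a product $xy$ with $x\ge0$ and $x+y\le2$: the two sums are
$2-\frac15(s-1)^2$ and $\frac85+s(\frac54-s)\le\frac85+\frac{25}{64}$. Hence
$w_\pm\le x(2-x)\le1$. The left side of Eq.~\eqref{eq:sandwich} is thus a
convex combination of $s$ and $\frac23$, and the right side is at most
$\frac54$. So $\min\{s,\frac23\}\le\phi(s)\le\frac54$ on $[0,\frac54]$, and
by induction the $K$-fold iterate $\phi^{\circ K}$ obeys the same bounds.

The lemma is trivial for $\bA=0$. Otherwise, take a singular value
decomposition $\bA/\fro{\bA}=\bU\operatorname{diag}(s_1,\dots,s_n)\bV^\top$,
so that $\sum_is_i^2=1$. Then
$\NS_K(\bA)=\bU\operatorname{diag}(z_1,\dots,z_n)\bV^\top$ with
$z_i=\phi^{\circ K}(s_i)\in[\frac23s_i,\frac54]$. Therefore
$\sum_is_iz_i\ge\frac23$ and $\sum_iz_i^2\le\frac{25}{16}n$, as claimed.
\end{proof}

\section{Lemma for Decoupled Weight Decay}
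\label{app:wd}

\begin{lemma}\label{lem:wd}
Under Eqs.~\eqref{eq:update}--\eqref{eq:schedule}, for every $t\ge1$,
\[
\fro{\bD_t}\le d_\rho,\qquad \ip{\bM_t}{\bD_t}\ge\kappa_\rho\fro{\bM_t}.
\]
\end{lemma}

\begin{proof}
Since $\rho<R$, we have $0\le\eta_t\lambda_t\le1$, so the decay does not
increase the norm of the iterate. By Lemma~\ref{lem:ns} and
$\sum_{j<t}j^{q-1}\le t^q/q$,
\[
\fro{\bX_t}\le\fro{\bX_1}+\tfrac54a\sqrt n\sum_{j<t}\eta_j\le Rt^q.
\]
Thus $\fro{\lambda_t\bX_t}\le\rho$. Both claims now follow from
Lemma~\ref{lem:ns} and the definition of $\bD_t$.
\end{proof}

In particular, each $\bX_t$ lies in a deterministic ball, so $f(\bX_t)$ and
$\nabla f(\bX_t)$ are integrable.

\section{Lemma for Theorem~\ref{thm:mvr2}}
\label{app:track}

Write $\bN_t(\bX):=\nabla f(\bX;\xi_t)-\nabla f(\bX)$. Because $2q\le1$, we
have $1-t^{-2q}\le1-\frac1t\le(1-\frac1t)^{2q}$, that is,
\begin{equation}\label{eq:weights}
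(1-\alpha_t)\,\alpha_{t-1}\le\alpha_t\qquad(t\ge2).
\end{equation}

\begin{lemma}\label{lem:track}
In the setting of Theorem~\ref{thm:mvr2}, $\rms{\bS_t}^2\le C_3^2\alpha_t$
for every $t\ge1$.
\end{lemma}

\begin{proof}
The case $t=1$ follows from Assumption~\ref{ass:var}. For $t\ge2$,
Eq.~\eqref{eq:mvr2} reads
\[
\bS_t=\beta_t\bS_{t-1}+\bZ_t,\qquad
\bZ_t:=\alpha_t\bN_t(\bX_t)+\beta_t\bigl(\bN_t(\bX_t)-\bN_t(\bX_{t-1})\bigr).
\]
Given $\xi_1,\dots,\xi_{t-1}$, the matrices $\bX_t$, $\bX_{t-1}$, and
$\bS_{t-1}$ are fixed, and $\bZ_t$ has mean zero. Moreover,
$\fro{\bX_t-\bX_{t-1}}\le d_\rho\eta_{t-1}=d_\rho\alpha_{t-1}$ by
Lemma~\ref{lem:wd}. Centering does not increase a second moment, so
Assumptions~\ref{ass:ms} and~\ref{ass:var} give
\[
\rms{\bZ_t}\le\alpha_t\sigma+\beta_t\alpha_{t-1}Ld_\rho
\stackrel{(\circ)}{\le}C_3\alpha_t.
\]
By orthogonality and the induction hypothesis,
\[
\rms{\bS_t}^2=\beta_t^2\rms{\bS_{t-1}}^2+\rms{\bZ_t}^2
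\le C_3^2(\beta_t^2\alpha_{t-1}+\alpha_t^2)
\stackrel{(\circ)}{\le}C_3^2\alpha_t(\beta_t+\alpha_t)=C_3^2\alpha_t.
\]
Both steps marked $(\circ)$ use Eq.~\eqref{eq:weights}.
\end{proof}

\section{Proof of Theorem~\ref{thm:mvr2}}
\label{app:mvr2}

\begin{proof}
Lemma~\ref{lem:track} gives $\E\fro{\bS_t}\le Ct^{-q}$ with $C=C_3$, and we
use nothing else about the estimator. Since $\nabla f(\bX_t)=\bM_t-\bS_t$,
Lemma~\ref{lem:wd} yields
\[
\ip{\nabla f(\bX_t)}{\bD_t}
\ge\kappa_\rho\fro{\bM_t}-d_\rho\fro{\bS_t}
\ge\kappa_\rho\fro{\nabla f(\bX_t)}-(\kappa_\rho+d_\rho)\fro{\bS_t}.
\]
Insert this into the smoothness inequality
$f(\bX_{t+1})\le f(\bX_t)-\eta_t\ip{\nabla f(\bX_t)}{\bD_t}
+\frac12Ld_\rho^2\eta_t^2$ and take expectations. As $\eta_tt^{-q}=1/t$ and
$\eta_t^2\le1/t$,
\begin{equation}\label{eq:descent}
\Delta_{t+1}\le\Delta_t-\kappa_\rho\eta_t\,\E\fro{\nabla f(\bX_t)}
+\frac{\mathcal B(C)}{t}.
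\end{equation}
Summing over $t\le T$, with $\eta_t\ge T^{q-1}$ and $\Delta_{T+1}\ge0$, gives
\begin{equation}\label{eq:sum}
\kappa_\rho T^{q-1}\sum_{t=1}^T\E\fro{\nabla f(\bX_t)}
\le\Delta_1+\mathcal B(C)(1+\ln T),
\end{equation}
which is Eq.~\eqref{eq:main}. Finally, $\kappa_\rho\le d_\rho$ implies
\[
\mathcal B(C_3)\le2d_\rho\sigma+\tfrac52Ld_\rho^2
\le\sigma^2/L+\tfrac72Ld_\rho^2\le\mathcal V_\rho/L.
\]
The numerator in Eq.~\eqref{eq:main} is therefore at most $\mathcal G_T$, and
Eq.~\eqref{eq:original} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:mvr1}}
\label{app:mvr1}

\begin{proof}
It suffices to show $\rms{\bS_t}\le C_i\sqrt{\alpha_t}=C_it^{-1/4}$, since
the derivation of Eqs.~\eqref{eq:descent}--\eqref{eq:sum} then applies with
$q=1/4$ and $C=C_i$. Define the moving average $\bH_1:=\bG_1$,
$\bH_t:=(1-\alpha_t)\bH_{t-1}+\alpha_t\bG_t$. Its error
$\bW_t:=\bH_t-\nabla f(\bX_t)$ satisfies $\rms{\bW_1}\le\sigma\le C_1$ and
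\[
\bW_t=(1-\alpha_t)\bigl(\bW_{t-1}+\nabla f(\bX_{t-1})-\nabla f(\bX_t)\bigr)
+\alpha_t\bN_t(\bX_t).
\]
The last term has mean zero given $\xi_1,\dots,\xi_{t-1}$, and these samples
determine the first. With $\ell:=Ld_\rho$, the gradient difference has norm
at most $\ell\eta_{t-1}=\ell\alpha_{t-1}^{3/2}$. If
$\rms{\bW_{t-1}}^2\le C_1^2\alpha_{t-1}$, then
\begin{align*}
\rms{\bW_t}^2
&\le(1-\alpha_t)^2\alpha_{t-1}(C_1+\ell\alpha_{t-1})^2+\alpha_t^2\sigma^2\\
&\stackrel{(\circ)}{\le}\alpha_t\bigl[(1-\alpha_t)C_1^2
+\alpha_t(2C_1\ell+\ell^2+\sigma^2)\bigr]
\stackrel{(\star)}{\le}C_1^2\alpha_t.
\end{align*}
Here $(\circ)$ uses $\alpha_{t-1}\le1$ and Eq.~\eqref{eq:weights} twice, and
$(\star)$ uses
$C_1^2-2C_1\ell=(\sigma+\frac52\ell)(\sigma+\frac12\ell)\ge\sigma^2+\ell^2$.
By induction, the bound holds for all $t$.

\textbf{Case 1: $\gamma_t=0$.} Then $\bM_t=\bH_t$, so $\bS_t=\bW_t$.

\textbf{Case 2: $\gamma_t=\alpha_t$.} We claim that
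$\bM_t=\beta_t\bH_t+\alpha_{t+1}\bG_t$. This holds at $t=1$. If it holds at
$t-1$, then $\bM_{t-1}+\alpha_t(\bG_t-\bG_{t-1})=\bH_t$, and
Eq.~\eqref{eq:mvr1} gives it at $t$. Hence
$\rms{\bS_t}\le\rms{\bW_t}+\alpha_{t+1}\sigma\le C_2\sqrt{\alpha_t}$.
\end{proof}

\paragraph{Recovering the original constants.}
Put $\omega:=a^2(\frac49+\frac{25}{16}n)$. The numerator in the MVR1 theorem
of \citet{chang2025} equals $\Delta_1+\mathcal A_i(1+\ln T)+2i^2\sigma^2/L$,
where
\[
\mathcal A_i=2i\sigma^2/L+\tfrac L2\bigl[(8\sqrt2\,i+1)d_\rho^2+\omega\bigr].
\]
From $\kappa_\rho\le d_\rho$ and
$2d_\rho\sigma\le2\sigma^2/L+\frac12Ld_\rho^2$, we get
$\mathcal B(C_i)\le2i\sigma^2/L+\frac L2(11+i)d_\rho^2\le\mathcal A_i$.

\section{Proof of Theorem~\ref{thm:pl}}
\label{app:pl}

\begin{proof}
Write $B:=\mathcal B(C_i)$. Assumption~\ref{ass:pl} gives
$G\,\E\fro{\nabla f(\bX_t)}\ge\E\fro{\nabla f(\bX_t)}^2\ge2\mu\Delta_t$, so
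Eq.~\eqref{eq:descent} implies
\[
\Delta_{t+1}\le(1-\theta\eta_t)\Delta_t+B/t.
\]
We compare $\Delta_t$ with $u_t:=2Br_1/(\theta r_t)$, where
$r_t:=t^q+2q/\theta$. We have
\[
u_{t+1}\stackrel{(\circ)}{\ge}\bigl(1-\tfrac12\theta\eta_t\bigr)u_t
\stackrel{(\star)}{\ge}(1-\theta\eta_t)u_t+B/t.
\]
For $(\circ)$, concavity gives
$r_{t+1}\le r_t+q\eta_t\le(1+\frac12\theta\eta_t)r_t$. For $(\star)$, the
bound $r_t\le r_1t^q$ gives $\frac12\theta\eta_tu_t\ge B/t$. Subtracting the
two recursions and using $0\le\theta\eta_t\le1$, we obtain
\[
\Delta_T-u_T\le(\Delta_1-u_1)\prod_{t<T}(1-\theta\eta_t)
\le\Delta_1e^{-\theta(T^q-1)/q},
\]
because $\sum_{t<T}\eta_t\ge(T^q-1)/q$. Since $r_T\ge T^q$, the theorem
follows.
\end{proof}

\paragraph{Recovering the original constants.}
Let $k:=2\mu\kappa_\rho/G$. \citet{chang2025} use the step size
$\eta t^{q-1}$, where $\eta\le1$ and $k\eta\le1/4$ for MVR1 or $k\eta\le1/8$
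for MVR2. Set $p:=q/(1-q)$, $\tau:=\eta^p$, $c:=k\eta/q$, and
$\ell:=\eta Ld_\rho$. Their bound on $\Delta_T$ is
\[
P_ie^{-cT^q}+\frac{Q_i}{k}\Bigl(2^{1+p}+\frac4{ek\eta}\Bigr)T^{-q},\qquad
Q_i=\frac{x_i\sigma^2+y_i\ell^2}{L\tau}+\frac{L\tau}2(\omega+d_\rho^2),
\]
where $P_i\ge e^c\Delta_1$ and
$(x_i,y_i)=(4,8\sqrt2),(10,16\sqrt2),(16,64)$ for $i=1,2,3$.

The same iterates arise from the step size $t^{q-1}$ with parameters
$(\eta a,\eta\rho,\eta\lambda_t)$. These satisfy Eq.~\eqref{eq:schedule},
because $R$ does not increase when $a$ is replaced by $\eta a$.
Theorem~\ref{thm:pl} then applies with $\theta=k\eta$ and gives
\[
\Delta_T\le e^c\Delta_1e^{-cT^q}
+\frac{(\kappa_\rho+d_\rho)C_i'+\frac12\eta Ld_\rho^2}{k}
\Bigl(2+\frac{4q}{k\eta}\Bigr)T^{-q},
\]
where $(C_1',C_2',C_3')=(\sigma+\frac52\ell,\,2\sigma+\frac52\ell,\,
\sigma+\ell)$. As $q<1/e$, it remains to bound the numerator by $Q_i$. This
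follows from
\[
(\kappa_\rho+d_\rho)C_i'\le\frac{(C_i')^2}{L\tau}
+\frac{L\tau}4(\kappa_\rho+d_\rho)^2,\qquad
(\kappa_\rho+d_\rho)^2\le2\omega,\qquad \eta\le\tau,
\]
and $(C_i')^2\le x_i\sigma^2+y_i\ell^2$. The last inequality holds because
the three squares are at most $3\sigma^2+\frac{75}8\ell^2$,
$8\sigma^2+\frac{25}2\ell^2$, and $2\sigma^2+2\ell^2$, respectively.

\end{document}
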